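\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathptmx}
\usepackage{algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\mbox{$\sup {\rm CN}$}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Pack}{\mathrm{Pack}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bt}{\mathbf{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Maximally Permissive Nonblocking Control\\ of Bounded Multilevel Systems in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Multilevel coordination is meant to keep supervisor synthesis tractable, but its efficient procedures need conditions on abstractions or give up maximal permissiveness. We consider modular systems in which the number of levels, the size of each subsystem with its local specification, and the number of events of each coordinator are bounded. Shared events are observable, and each uncontrollable event can be refused by boundedly many subsystems. The number and the sizes of the groups are arbitrary. We prove that the monolithic supremal controllable and normal sublanguage, prefix-closed or not, is described by a finite list of forbidden patterns that can be computed from the bounds alone. Its nonemptiness is therefore decidable in time linear in the number of subsystems, and coordinators can enforce it by exchanging messages of bounded size. The constants are computable, but we give no explicit bound on them. Conversely, on every subgraph-closed class of architectures that does not admit a bounded number of levels, the problem is EXPTIME-complete for subsystems of constant size. If either assumption on events is dropped, it is EXPTIME-hard already for three levels.
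\end{abstract}

\section{Introduction}

The state space of a modular discrete-event system grows exponentially with the number of its subsystems, and the basic verification and synthesis problems are intractable in general~\cite{GW00,RL05,Mas18}. Coordination control~\cite{JDEDS} confines the interaction of the subsystems to a coordinator. Its multilevel form arranges them in nested groups, so that every coordinator handles only a few events.

Komenda, Masopust, and van Schuppen~\cite{KMS15} combine a top-down design of coordinators with a bottom-up computation of supervisors. For prefix-closed specifications, they obtain the best solution within their three-level architecture. In the general case, their solution is nonblocking but need not be maximally permissive, and their complexity estimate assumes the observer property. Later results reach the monolithic optimum under conditions on the dynamics, such as model properties that exclude conflicts~\cite{Goorden} or modified observation consistency~\cite{KM23}; the latter condition is undecidable~\cite{MKMJ26}. In the multilevel synthesis described in~\cite{Bus25}, nonblockingness has to be verified separately. This leaves open whether the multilevel structure makes \emph{optimal nonblocking} control tractable.

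In this paper, we show that it does, under two assumptions on events. We consider $(d,k)$-systems (Definition~\ref{def:system}). They have $d+1$ levels, at most $k$ states per subsystem including its specification, and at most $k$ events per node of the hierarchy. Shared events are observable, and an uncontrollable event is refused by at most $k$ subsystems. No observer, consistency, or nonconflictingness condition is imposed. The results are as follows.
\begin{enumerate}
\item One finite list of forbidden patterns, computable from $d$ and $k$, describes the supremal controllable and normal sublanguage of every $(d,k)$-system. For $n$ subsystems, its nonemptiness and each control decision are computed in time $f(d,k)\,n$ (Theorem~\ref{thm:main}). Solvability for all group sizes reduces to solvability for one computable size (Corollary~\ref{cor:cutoff}).
\item Under the same local bounds and assumptions on events, a subgraph-closed class of architectures either admits boundedly many levels, and then has a linear-time algorithm, or is EXPTIME-complete for subsystems of constant size (Theorem~\ref{thm:dichotomy}).
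\item Neither assumption on events can be dropped, even for three levels (Theorem~\ref{thm:necessary}).
\end{enumerate}

The closest earlier work concerns random populations. Colcombet, Fijalkow, and Ohlmann~\cite{CFO} showed that it is decidable whether arbitrarily many copies of a Markov decision process can be synchronized almost surely. Gimbert, Mascle, and Totzke~\cite{GMT} proved that problem EXPTIME-complete. It corresponds to a single coordinator, $d=1$. We adopt the plan of~\cite{CFO}: a well-quasi-order gives a finite description of the winning region, and cost automata decide whether arbitrarily many tokens can pass through bottlenecks.

The second step of that plan rests on the max-flow min-cut theorem. With more levels, a token is a whole group and keeps an unbounded internal state inside a bottleneck, so this argument no longer applies. Our main technical contribution, Theorem~\ref{thm:packing}, replaces it. It shows that the S-automata of~\cite{BC06,Col09} are closed under packing many mutually exclusive runs, and it can be applied once per level.

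Two limitations should be kept in mind. The function $f$ is computable, but we have no explicit bound on it, so the result is a classification and not a practical algorithm. Moreover, our coordinators exchange bounded summaries of state estimates at run time, whereas the supervisors of~\cite{KMS15} only observe events.

The paper is organized as follows. Section~\ref{sec:prel} collects the tools. Section~\ref{sec:multi} states the problem and translates it to labeled trees. Section~\ref{sec:packing} proves the packing theorem, and Section~\ref{sec:main} uses it to compute the supervisor. Section~\ref{sec:general} treats arbitrary architectures and proves the lower bounds.

\section{Preliminaries}\label{sec:prel}

\subsection{Supervisory control}
We use the standard notions of~\cite{CL08}. A modular plant is a synchronous product $G=G_1\|\cdots\|G_n$ of deterministic generators $G_i$ over alphabets $A_i$. Let $A=\bigcup_i A_i$, let $A_u$ be the set of uncontrollable events, and let $Q$ be the projection to the observable events. A language $M\subseteq L_m(G)$ is \emph{controllable} if $\overline M A_u\cap L(G)\subseteq\overline M$, and \emph{normal} if $\overline M=Q^{-1}Q(\overline M)\cap L(G)$. We say that $G_i$ \emph{refuses} an event $a\in A_i$ if some state of $G_i$ has no $a$-transition.

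Specifications are modular: $K=L_m(G)\cap \|_{i} L_m(H_i)$ with $H_i$ over $A_i$. A conditionally decomposable specification~\cite{KMS15} has this form once the coordinator events are added to the $G_i$ as self-loops. Complete $H_i$ by an unmarked sink and replace $G_i$ by its product with $H_i$. This changes neither $L(G)$ nor the events that can be refused, and it gives $K=L_m(G)$. We assume this form throughout.

We write $\supCN(G)$ for the supremal controllable and normal sublanguage of $L_m(G)$. If nonempty, it is the marked behavior of the maximally permissive nonblocking normal supervisor. Under full observation it is the supremal controllable sublanguage.

\subsection{Trees of bounded height}
Fix a finite set of labels. A \emph{$0$-tree} is a label, and an \emph{$(h+1)$-tree} is a finite, possibly empty, multiset of $h$-trees, its children. Nodes of height $0$ are \emph{leaves}. We write $x\preceq y$ if $x$ arises from $y$ by deleting subtrees. For a set $B$ of $h$-trees, called \emph{patterns}, let
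\[
  \Av(B)=\{y \mid \text{there is no } x\in B \text{ with } x\preceq y\}\,.
\]

Let $b\ge1$. The \emph{$b$-class} of a leaf is its label. The $b$-class of any other tree records, for each $b$-class, the number of children in that class, truncated at $b$. There are finitely many $b$-classes of each height.

A \emph{scheme} $c$ is a tree in which some non-root nodes are starred. The tree $c[N]$ is obtained by replacing, from the bottom up, each starred subtree by $N$ copies. A tree \emph{fits} $c$ if it is below some $c[N]$. Thus a tree of positive height fits $c$ if and only if its children can be assigned to children of $c$ that they fit, with no unstarred child used twice.

The following facts are standard, cf.~\cite{NO12}.

\begin{lem}\label{lem:trees}
The order $\preceq$ is a well-quasi-order on $h$-trees. If all patterns in $B$ have at most $b$ nodes, then membership in $\Av(B)$ depends only on the $b$-class, and one can compute finitely many schemes such that $\Av(B)$ consists of the trees that fit one of them.
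\end{lem}
\begin{proof}
The first claim follows from Higman's lemma~\cite{Hig52} by induction on $h$. An embedding of a pattern uses at most $b$ children of the root. In another tree of the same class, they can be matched with distinct children of the same classes. This gives the second claim by induction.

Turn each class recursively into a scheme $c$: a count $j<b$ gives $j$ unstarred children, and the count $b$ gives one starred child. Every tree of the class fits $c$, and $c[N]$ belongs to the class for all $N\ge b$. Keep the schemes with $c[b]\in\Av(B)$.
\end{proof}

\subsection{Factorizations}
Simon's theorem~\cite{Sim90} states that every nonempty word over a finite semigroup $S$ has a factorization tree of height at most $9|S|$ in which each inner node either has two children or has children whose products all equal the same idempotent. We need the following variant, which is in the spirit of~\cite{Sim94,Col09}. Put $\eta(m)=m(9m+2)$. Intervals of words are nonempty, and orders on semigroups are compatible with the product.

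\begin{lem}\label{lem:forest}
Let $S$ be a finite ordered semigroup and $w$ a nonempty word. Suppose that intervals of $w$ are assigned sets of \emph{$\ell$-values} in $S$ so that, for $0\le\ell<\eta(|S|)$:
\begin{itemize}
\item[(a)] every position has a $0$-value, and every $\ell$-value is an $(\ell+1)$-value;
\item[(b)] if adjacent intervals have $\ell$-values $s$ and $t$, their union has the $(\ell+1)$-value $st$;
\item[(c)] if consecutive intervals have the same idempotent $\ell$-value $e$, their union has an $(\ell+1)$-value $e'$ with $e\le e'=ee'e$.
\end{itemize}
Then $w$ has an $\eta(|S|)$-value.
\end{lem}
\begin{proof}
The \emph{rank} of $s$ is the size of the two-sided ideal it generates. Products do not increase rank. If $e'$ in (c) has the rank of $e$, then $e'=ee'e$ lies in the maximal subgroup of $e$, so $e'^j=e$ for some $j\geq1$. Then $e\le e'=ee'\le e'^2\le\dots\le e'^j=e$. Hence either $e'=e$, or $e'$ has smaller rank.

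Suppose that $w$ is cut into blocks with $\ell$-values of rank at most $r$. Initially $\ell=0$ and $r=|S|$. Let $\ell'=\ell+9|S|$, and call a union of consecutive blocks \emph{low} if it has an $\ell'$-value of rank less than $r$. A union containing no low union has an $\ell'$-value: evaluate its factorization tree, noting that (c) must always return $e'=e$.

If $w$ contains no low union, we are done. Otherwise, repeatedly choosing a low union with the leftmost end gives $w=u_1v_1\cdots u_jv_ju_{j+1}$, where each $v_i$ is low and each $u_i$ is empty or contains no low union. Take the $u_iv_i$ as new blocks, and append $u_{j+1}$ to the last one. They have $(\ell'+2)$-values of rank less than $r$. The process stops within $|S|$ rounds.
\end{proof}

\subsection{S-automata}
An \emph{S-automaton}~\cite{BC06,Col09} is a nondeterministic finite automaton with finitely many counters. In the form used here, a transition carries, for each counter, a word over $\mathsf i$ (increment) and $\mathsf c$ (check and reset). Along a run, these words concatenate to
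\begin{equation}\label{eq:counter}
  \mathsf i^{m_0}\,\mathsf c\,\mathsf i^{m_1}\cdots\mathsf c\,\mathsf i^{m_j}\,.
\end{equation}
A run is \emph{$N$-accepting} if it leads from an initial to a final state and $m_0,\dots,m_{j-1}\ge N$ for every counter. Let $L_N(\cA)$ be the set of nonempty words with an $N$-accepting run of $\cA$. The decreasing sequence $(L_N(\cA))_{N\ge1}$ is called \emph{S-regular}. Two decreasing sequences of languages are \emph{equivalent} if every member of either contains some member of the other.

S-regular sequences include constant sets of letters. They are effectively closed under termwise union, concatenation, Kleene plus, and the operation
\[
  L_N\mapsto L_N^{\ge N}=\textstyle\bigcup_{\kappa\ge N}(L_N)^\kappa\,.
\]
Indeed, an automaton can guess when a counter will not be checked again and omit the remaining increments. The usual constructions then apply. The last operation uses a new counter, which is incremented once per factor and checked at the end.

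For a threshold $\theta\ge1$, let $[m]$ be $0$ if $m=0$, $1$ if $0<m<\theta$, and $\omega$ if $m\ge\theta$, ordered by $0<1<\omega$. The type of the word~(\ref{eq:counter}) is $[m_0]$ if $j=0$. It is the pair $([m_0],[m_j])$ if $j\ge1$ and $m_1,\dots,m_{j-1}\ge\theta$, and it is undefined otherwise. The \emph{type} $\tau_\theta(\rho)$ of a nonempty run $\rho$ consists of its first state, its last state, and the types of all counters. It is $\bot$ if one of these is undefined.

The possible types form a finite semigroup $S$ with zero $\bot$. Writing $\vee$ for maximum, counter types are multiplied by
\begin{align*}
 \alpha\beta&=\alpha\vee\beta, & \alpha(\beta,\gamma)&=(\alpha\vee\beta,\gamma),\\
 (\alpha,\beta)\gamma&=(\alpha,\beta\vee\gamma), & (\alpha,\beta)(\gamma,\delta)&=(\alpha,\delta),
\end{align*}
where the last product is defined only if $\beta\vee\gamma=\omega$. An undefined product or a mismatch of states gives $\bot$.

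Types with the same states, and with pairs at the same counters, are ordered entrywise, and $\bot$ is the least type. For an idempotent $e$, the \emph{stabilization} $e^\sharp$ replaces every unpaired entry $1$ by $\omega$. Then $e\le e^\sharp=ee^\sharp e$.

A type is \emph{accepting} if it leads from an initial to a final state and all its pairs begin with $\omega$. Accepting types form an upward closed set, and $\rho$ is $\theta$-accepting if and only if $\tau_\theta(\rho)$ is accepting.

\begin{lem}\label{lem:types}
The type $\tau_\theta(\rho)$ is nonincreasing in $\theta$. For a run $\rho=\rho_1\cdots\rho_\kappa$ and an idempotent $e$:
\begin{itemize}
\item[(T1)] $\tau_{\kappa\theta}(\rho)\le\tau_\theta(\rho_1)\cdots\tau_\theta(\rho_\kappa)\le\tau_\theta(\rho)$;
\item[(T2)] if $\kappa\ge\theta$ and all $\tau_\theta(\rho_i)\ge e$, then $\tau_\theta(\rho)\ge e^\sharp$;
\item[(T3)] if all $\tau_\theta(\rho_i)\le e$, then $\tau_\theta(\rho)\le e^\sharp$.
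\end{itemize}
\end{lem}
\begin{proof}
Monotonicity is clear. A sum of at most $\kappa$ nonnegative numbers lies between their maximum and $\kappa$ times their maximum, which gives (T1). In (T2), a counter with the unpaired entry $1$ in $e$ is incremented in every $\rho_i$ and never checked; the other entries are covered by (T1). In (T3), assume $\tau_\theta(\rho)\ne\bot$, so that no $\tau_\theta(\rho_i)$ is $\bot$. A counter with the unpaired entry $0$ in $e$ is untouched, and the other unpaired entries of $e^\sharp$ are $\omega$. A paired counter takes its two entries from $\rho_1$ and $\rho_\kappa$.
\end{proof}

Let $\theta_0$ exceed the lengths of all words on transitions. The \emph{type of a transition} is its $\theta_0$-type. It is below or equal to its $\theta$-type for every $\theta$. The next result is known~\cite{BC06,Col09}; we include the short proof.

\begin{lem}\label{lem:unbounded}
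It is decidable whether $L_N(\cA)\neq\emptyset$ for all $N$.
\end{lem}
\begin{proof}
Close the types of transitions under product and stabilization, obtaining a set $Z$. We show that the condition holds if and only if $Z$ contains an accepting type. By (T1) and (T2), for each $s\in Z\setminus\{\bot\}$ and each $N$, some run has $N$-type at least $s$. Conversely, give an interval of a run the $\ell$-value $s\in Z$ if its $2^\ell\theta_0$-type is at most $s$. Lemma~\ref{lem:forest} applies by (T1) and (T3). Thus a $2^{\eta(|S|)}\theta_0$-accepting run yields an accepting type in $Z$.
\end{proof}

\section{Multilevel coordination control}\label{sec:multi}

A \emph{hierarchy of height $d$} for $G$ is a rooted tree whose leaves are the subsystems, all at distance $d$ from the root. Every event is placed at one node, whose subtree contains all subsystems that have this event. The inner nodes are the coordinators. The three-level architecture of~\cite{KMS15} has height two, and its coordinator alphabets consist of the events placed at a node or above it.

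\begin{definition}\label{def:system}
A \emph{$(d,k)$-system} is a modular system with a hierarchy of height $d$ such that
\begin{itemize}
\item[(A1)] every $G_i$ has at most $k$ states, and at most $k$ events are placed at each node;
\item[(A2)] every unobservable event belongs to only one $A_i$;
\item[(A3)] every uncontrollable event is refused by at most $k$ subsystems. $\hfill\triangleleft$
\end{itemize}
\end{definition}

A coordinator may have any number of children, and an event may be shared by any number of subsystems. Condition (A3) holds, for instance, if each uncontrollable event belongs to one of the original plants, however many specifications mention it.

\begin{problem}\label{prob}
Given a $(d,k)$-system $G$, decide whether $\supCN(G)\ne\emptyset$ and, if so, implement a supervisor that achieves this language. $\hfill\triangleleft$
\end{problem}

We embed all $(d,k)$-systems in one transition system. Let
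\[
  \Sigma_h=\{h\}\times\{1,\dots,k\}\times\{*,0,\dots,k\},\qquad 0\le h\le d\,.
\]
The $j$-th event at a node of height $h$ is named $(h,j,*)$ if it is controllable. It is named $(h,j,r)$ if it is uncontrollable and refused by exactly $r$ subsystems. Distinct events of one subsystem receive distinct names.

Replace $G_i$ by the automaton with states $(q,E)$, where $q\in E$ is the current state and $E$ is the set of states consistent with the local observation. The state $(q,E)$ is marked if $q$ is. Rename the events as above, add self-loops for all other names, and record the list of names that $G_i$ refuses.

Let $Y$ be the disjoint union of the state sets of all deterministic automata on $\{(q,E)\mid q\in E\subseteq\{1,\dots,k\}\}$ over these names, with all markings and all such lists. Add an unmarked state $\dagger$ without transitions, and let $\delta$ be the partial transition function on $Y$. These finite data depend only on $d$ and $k$.

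A \emph{configuration} is a $d$-tree with labels in $Y$. It is \emph{marked} if all its leaves are. There are three ways to change it.
\begin{itemize}
\item A \emph{move} selects a node $v$ of height $h$ and a name $a\in\Sigma_h$ that is defined at all leaves under $v$. It applies $\delta(\cdot,a)$ to these leaves.
\item A \emph{forced move} selects a node $v$ of height $h$ and a name $a=(h,j,r)$, $r\neq *$, such that at least $r$ leaves under $v$ both list $a$ and have it defined. It applies $\delta(\cdot,a)$ to all leaves under $v$, and writes $\dagger$ where this is undefined.
\item A \emph{jump} replaces one label $(q,E)$ by a label $(q',E)$ of the same automaton.
\end{itemize}
A set $W$ of configurations is \emph{closed} if no forced move or jump leaves it. It is \emph{live} if from each of its elements some sequence of moves within $W$ reaches a marked configuration. Both properties are preserved by unions. Let $\Win$ be the largest closed and live set.

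For $s\in L(G)$, let $x(s)$ be the hierarchy of $G$ labeled by the states reached after $s$.

\begin{lem}\label{lem:reduction}
For every $(d,k)$-system $G$, the language $\overline{\supCN(G)}$ consists of the words $s\in L(G)$ such that $x(s')\in\Win$ for all prefixes $s'$ of $s$. Its intersection with $L_m(G)$ is $\supCN(G)$.
\end{lem}
\begin{proof}
Disregard names that denote no event at the selected node, since they change nothing. The moves from $x(s)$ then lead exactly to the $x(sa)$ with $sa\in L(G)$. An uncontrollable event is enabled if and only if all $r$ subsystems that refuse it somewhere enable it now. Hence the forced moves lead exactly to those $x(sa)$ with $a\in A_u$.

Sequences of jumps lead exactly to the $x(s')$ with $s'\in L(G)$ and $Q(s')=Q(s)$. Indeed, such words give the same local estimates $E_i$. Conversely, given states $q_i\in E_i$, choose local words that reach them and have the right local observations. By (A2), their unobservable events can be inserted into $Q(s)$ independently.

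Let $L$ be the language described in the statement. Since $\Win$ is live, $L$ is the prefix closure of $L\cap L_m(G)$. Since $\Win$ is closed, $L\cap L_m(G)$ is controllable and normal; for normality, note that if $Q(s')=Q(s)$, each prefix of $s'$ has the observation of some prefix of $s$. Conversely, if $M\subseteq L_m(G)$ is controllable and normal, then $x(\overline M)$ is closed and live. Hence $\overline M\subseteq L$.
\end{proof}

\begin{lem}\label{lem:basis}
There is a finite set $B$ with $\Win=\Av(B)$.
\end{lem}
\begin{proof}
Let $x\preceq y\in\Win$. A forced move or jump from $x$ to $x'$ is also available in $y$, and leads to some $y'\succeq x'$ in $\Win$. A sequence of moves from $y$ to a marked configuration restricts to one from $x$, by skipping the moves at deleted nodes. So the downward closure of $\Win$ is closed and live, and equals $\Win$. By Lemma~\ref{lem:trees}, its complement has finitely many minimal elements.
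\end{proof}

This argument does not tell when all patterns have been found. For that, we must decide whether an infinite set $\Av(B)$ is live.

\section{Packing Runs of S-automata}\label{sec:packing}

Let $\cA_1,\dots,\cA_m$ be S-automata over a common alphabet, and let $0\le m'\le m$. Each transition either is \emph{free} or uses one \emph{resource} from a finite set. An indexed family of runs on the same word is \emph{compatible} if at no position two of its members use the same resource.

Let $\Pack_N$ be the set of nonempty words that admit a compatible family of $N$-accepting runs, consisting of one run of $\cA_i$ for each $i\le m'$ and $N$ runs of $\cA_i$ for each $i>m'$.

\begin{theorem}\label{thm:packing}
One can construct an S-automaton $\cA$ such that $(L_N(\cA))_N$ and $(\Pack_N)_N$ are equivalent.
\end{theorem}

The proof occupies this section. We give rules that build compatible families, show that they are sound, and then show that a number of rounds independent of $N$ suffices.

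Let $S$ be the semigroup of types of the disjoint union of the $\cA_i$. We take $\theta_0$ larger than the number of resources as well. A \emph{crowd} is a nonempty downward closed subset of $S$. Products of subsets of $S$ are always closed downward, so the crowds form a finite semigroup $\mathcal P$, ordered by inclusion. Put
\[
  R=m'+\eta(|\mathcal P|)\,.
\]
A \emph{profile} is a pair $\pi=(\Omega;\bt)$ of a crowd and a tuple of at most $R$ types. Profiles of equal length are multiplied and compared componentwise. The crowd lists types that many runs can have at once, and $\bt$ describes individually tracked runs that are present at the same time.

For a letter $\gamma$, let $\Omega_\gamma$ be the least crowd containing the types of the free $\gamma$-transitions. Define $D^h_N(\pi)$, for $h\ge0$, as the least languages that satisfy \emph{weakening}, $D^h_N(\pi)\subseteq D^h_N(\pi')$ for $\pi'\le\pi$, and the following rules.
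\begin{itemize}
\item[(D0)] $\gamma\in D^0_N(\Omega_\gamma;\bt)$ if $\bt$ lists the types of a compatible tuple of $\gamma$-transitions.
\item[(D1)] $D^h_N(\pi_1)\cdots D^h_N(\pi_\kappa)\subseteq D^{h+1}_N(\pi_1\cdots\pi_\kappa)$ for $\kappa\ge1$.
\item[(D2)] $D^h_N(\Omega;\bt)\subseteq D^{h+1}_N(\Omega;\bt,s)$ for $s\in\Omega$.
\item[(D3)] $D^h_N(\Omega;\bt)^{\ge N}\subseteq D^{h+1}_N(\Omega;\bt^\sharp)$ if $(\Omega;\bt)$ is idempotent.
\item[(D4)] $D^h_N(\Omega;\bt,s)^{\ge N}\subseteq D^{h+1}_N(\Omega\cup\Omega s\Omega;\bt)$ if $(\Omega;\bt)$ is idempotent.
\end{itemize}
Rule (D4) lets the members of a crowd pass a bottleneck one after another.

There are finitely many profiles, and the sequences of profiles with a given product form a regular language. By induction on $h$, each sequence $(D^h_N(\pi))_N$ is therefore effectively S-regular.

A word \emph{$\theta$-realizes} $(\Omega;\bt)$ if it admits a compatible family consisting of $\theta$ runs of $\theta$-type at least $s$ for each $s\in\Omega\setminus\{\bot\}$, and one run of $\theta$-type at least $t_i$ for each entry $t_i\ne\bot$ of $\bt$.

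\begin{lem}\label{lem:sound}
For all $h$ and $\theta$ there is $N$ such that, for every $\pi$, all words of $D^h_N(\pi)$ $\theta$-realize $\pi$.
\end{lem}
\begin{proof}
Weakening and (D0) are sound for every $\theta$. For the step from $h$ to $h+1$, put $\theta'=\theta|S|+2$ and take $N\ge\theta'$ that works for $h$ and $\theta'$. At most $\theta|S|$ runs have to be built for the crowd. So every factor supplies enough runs of each type in its own crowd, and we use each of them at most once.

For (D1), choose for each $s\ne\bot$ in the product crowd a factorization $s\le s_1\cdots s_\kappa$, concatenate corresponding runs, and apply (T1). Treat the tracked runs in the same way. For (D2), track a spare run of the crowd. For (D3), proceed as for (D1), and apply (T2) to the tracked runs.

For (D4), let there be $\kappa\ge\theta'$ factors. Only the runs for types below $\alpha s\beta$, with $\alpha,\beta\in\Omega$, need a new argument. Assign to each of them its own index $i$ with $1<i<\kappa$. As $\alpha\in\Omega^{i-1}$ and $\beta\in\Omega^{\kappa-i}$, it can follow runs of the crowd before and after factor $i$. In factor $i$, it follows the run tracked for $s$.
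\end{proof}

We turn to completeness. Fix $N\ge2$ and a compatible family of runs on a word $w$. Its members are called \emph{tokens}. For an interval $u$ of $w$ and a tuple $J$ of distinct tokens, let $\tau_\theta(J,u)$ be the tuple of their $\theta$-types on $u$. We call $u$ \emph{$(\Omega,r,h,\theta)$-good} if
\begin{itemize}
\item[(G1)] $\tau_\theta(j,u)\in\Omega$ for all but at most $\theta$ tokens $j$, and
\item[(G2)] $u\in D^h_N(\Omega;\tau_\theta(J,u))$ for every $J$ with $0\le|J|\le r$.
\end{itemize}
Goodness is preserved if $r$ decreases or if $h$ or $\theta$ increases. A position with letter $\gamma$ is $(\Omega_\gamma,R,0,\theta_0)$-good. By (D1) and (T1), we have the \emph{product rule}: a concatenation of intervals that are $(\Omega_i,r,h,\theta)$-good, $i=1,\dots,\kappa$, is $(\Omega_1\cdots\Omega_\kappa,r,h+1,\kappa\theta)$-good.

The next lemma removes the dependence on $\kappa$, at the price of one tracked token.

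\begin{lem}\label{lem:iteration}
Let $g=\eta(|S|^R)+6$. For each $\theta$ there is $\theta'$, depending only on $\theta$, $N$, $R$, and $S$, with the following property. If $\Omega$ is idempotent, $1\le r\le R$, and $u$ is a concatenation of $(\Omega,r,h,\theta)$-good intervals, then $u$ is $(\Omega',r-1,h+g,\theta')$-good for some $\Omega'$ with $\Omega\subseteq\Omega'=\Omega\Omega'\Omega$.
\end{lem}
\begin{proof}
Call the given intervals \emph{blocks}, and nonempty unions of consecutive blocks \emph{segments}. Put $\eta=\eta(|S|^R)$, $h_1=h+\eta$, and $\theta_1=N^\eta\theta$.

\emph{Step 1: tracking.} We claim that
\begin{equation}\label{eq:track}
  v\in D^{h_1}_N(\Omega;\tau_{\theta_1}(J,v))
\end{equation}
for every segment $v$ and every $J$ with $|J|\le r$. Fix $J$, and give a segment $v'$ the $\ell$-value $\bt\in S^{|J|}$ if
\[
  v'\in D^{h+\ell}_N(\Omega;\bt)\quad\text{and}\quad \tau_{N^\ell\theta}(J,v')\le\bt\,.
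\]
We check the conditions of Lemma~\ref{lem:forest}, with blocks as positions. Conditions (a) and (b) follow from (G2), (D1), and (T1). In (c), fewer than $N$ intervals give the value $e$, by (D1) and (T1). At least $N$ intervals give the value $e^\sharp$, by (D3) and (T3). The lemma and weakening yield~(\ref{eq:track}).

\emph{Step 2: decomposition.} By Ramsey's theorem, there is $\Lambda\ge3$ such that every sequence of $\Lambda$ elements of $S^j$, $j\le R$, contains $N|S|$ consecutive nonempty factors with the same idempotent product.

A type $t$ \emph{occurs} in a segment $v$ for a token $j$ if $t=\tau_{\theta_1}(j,v')$ for some subsegment $v'$ that contains neither the first nor the last block of $v$. An occurrence in a subsegment of $v$ is also an occurrence in $v$. For $T\subseteq S$, a segment is \emph{$T$-rich} if each $t\in T$ occurs in it for at least $r$ tokens. It is \emph{$T$-uniform} if it is a concatenation of $\Lambda$ segments that are $T$-rich and, for all but at most $r|S|$ tokens, only types from $T$ occur in it.

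Suppose that, for all but at most $r(|S|-|T|)$ tokens, only types from $T$ occur in $v$. We show by induction on $|T|$ that $v$ is a concatenation of at most $(2\Lambda)^{|T|+1}$ blocks and uniform segments.

Repeatedly cut off the shortest $T$-rich prefix of $v$. If this succeeds $\Lambda$ times, append the rest to the last prefix; then $v$ is $T$-uniform. Otherwise, split off the last block of each prefix obtained. Now $v$ consists of fewer than $\Lambda$ single blocks and at most $\Lambda$ segments that are not $T$-rich. For $T=\emptyset$, there are no such segments. In each such segment, some $t\in T$ occurs for fewer than $r$ tokens, so the induction hypothesis applies with $T\setminus\{t\}$. The total number of parts is at most $\Lambda+\Lambda(2\Lambda)^{|T|}\le(2\Lambda)^{|T|+1}$.

Taking $T=S$, we decompose $u$ into at most $(2\Lambda)^{|S|+1}$ blocks and uniform segments.

\emph{Step 3: uniform segments.} Let $v=v_1\cdots v_\Lambda$ be $T$-uniform, with $T$-rich parts $v_i$. Put
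\[
  \Omega_T=\Omega\cup\Omega T\Omega,\qquad \theta_2=3\Lambda\theta_1+R|S|+2\theta\,.
\]
Then $\Omega\Omega_T=\Omega_T=\Omega_T\Omega$. We show that $v$ is $(\Omega_T,r-1,h_1+5,\theta_2)$-good.

All but at most $r|S|+2\theta$ tokens have $\theta_1$-types in $\Omega$ on the first and the last block of $v$, and a $\theta_1$-type in $T$ on the segment between them. By (T1), their $\theta_2$-types on $v$ lie in $\Omega T\Omega$. This proves (G1).

For (G2), let $|J|\le r-1$ and $\lambda_i=\tau_{3\theta_1}(J,v_i)$. We first prove that
\begin{equation}\label{eq:piece}
  v_i\in D^{h_1+2}_N(\Omega;\lambda_i,s)\qquad\text{for all } s\in\Omega_T\,.
\end{equation}
For $s\in\Omega$, use~(\ref{eq:track}) and (D2). Otherwise $s\le\alpha t\beta$ with $\alpha,\beta\in\Omega$ and $t\in T$. By richness, $t$ occurs in $v_i$ for a token $j$ \emph{outside} $J$. So $v_i=v'v''v'''$ for three segments with $t=\tau_{\theta_1}(j,v'')$. Apply~(\ref{eq:track}) to $v''$ with the tuple $(J,j)$. Apply it to $v'$ and $v'''$ with the tuple $J$, and add $\alpha$ and $\beta$, respectively, by (D2). Then (D1), (T1), and weakening give~(\ref{eq:piece}).

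By the choice of $\Lambda$, there are $N|S|$ consecutive \emph{loops}, each a union of consecutive $v_i$, on which the $\lambda_i$ have the same idempotent product $\lambda$. Since $\Omega_T=\Omega_T\Omega$ and $\Omega\subseteq\Omega_T$, formula~(\ref{eq:piece}) and (D1) put every loop in $D^{h_1+3}_N(\Omega;\lambda,s)$ for every $s\in\Omega_T$.

Reserve for each $s\in\Omega_T$ its own $N$ consecutive loops. By (D4), their union lies in $D^{h_1+4}_N(\Omega\cup\Omega s\Omega;\lambda)$. Each remaining $v_i$ lies in $D^{h_1}_N(\Omega;\lambda_i)$. Multiply all these profiles by (D1). The resulting crowd contains $\Omega\Omega_T\Omega=\Omega_T$, and the resulting tuple is $\lambda_1\cdots\lambda_\Lambda\ge\tau_{\theta_2}(J,v)$. This proves (G2).

\emph{Step 4.} Apply the product rule to the decomposition of Step~2, with $\theta'=(2\Lambda)^{|S|+1}\theta_2$. The crowd $\Omega'$ is a product of crowds $\Omega$ and $\Omega_T$, so $\Omega\subseteq\Omega'=\Omega\Omega'\Omega$.
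\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:packing}:}
Call a profile $(\Omega;t_1,\dots,t_{m'})$ \emph{accepting} if $t_i$ is an accepting type of $\cA_i$ for $i\le m'$, and $\Omega$ contains an accepting type of $\cA_i$ for each $i>m'$. Let $\ell^*=\eta(|\mathcal P|)$, and construct $\cA$ with
\[
  L_N(\cA)=\textstyle\bigcup_{\pi\text{ accepting}}D^{g\ell^*}_N(\pi)\,.
\]
This is possible because $g$, $\ell^*$, and $R$ do not depend on $N$. By Lemma~\ref{lem:sound}, every $\Pack_\theta$ contains some $L_N(\cA)$.

Conversely, fix $N\ge2$. Put $\vartheta_0=\theta_0$ and $\vartheta_{\ell+1}=\max(2\vartheta_\ell,\vartheta_\ell')$, where $\vartheta_\ell'$ is given by Lemma~\ref{lem:iteration}. Let $M>\vartheta_{\ell^*}$, and take $w\in\Pack_M$ with a witnessing family. Give an interval the $\ell$-value $\Omega$ if it is $(\Omega,R-\ell,g\ell,\vartheta_\ell)$-good. The product rule and Lemma~\ref{lem:iteration} give conditions (b) and (c) of Lemma~\ref{lem:forest} for $\mathcal P$, and (a) was noted above. So $w$ is $(\Omega,m',g\ell^*,\vartheta_{\ell^*})$-good for some $\Omega$.

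All tokens have accepting $\vartheta_{\ell^*}$-types on $w$. For each $i>m'$, (G1) puts the type of one of the $M$ runs of $\cA_i$ in $\Omega$. Applying (G2) to the runs of $\cA_1,\dots,\cA_{m'}$ gives $w\in L_N(\cA)$. Hence $\Pack_M\subseteq L_N(\cA)$.
\hfill\QED

\section{Computation of the Maximally Permissive Nonblocking Supervisor}\label{sec:main}

We now apply Theorem~\ref{thm:packing} level by level, starting from the subsystems.

\begin{lem}\label{lem:decide}
Given a finite set $B$ of configurations, it is decidable whether $W=\Av(B)$ is closed and whether it is live.
\end{lem}
\begin{proof}
Let the patterns have at most $b\ge1$ nodes. Suppose that a forced move or jump leads from $W$ to a configuration containing a pattern. Keep only the nodes of this pattern, the branch to the selected node, and the branches to the at most $k$ leaves that justify the forced move. The result is a counterexample with at most $b+(k+1)(d+1)$ nodes. So closedness is decided by a finite search.

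For liveness, use the \emph{step labels} $(y,a,y')$ with $\delta(y,a)=y'$, together with the idle labels $(y,\eps,y)$. A $d$-tree of step labels has a source and a target configuration. Call it \emph{legal} if both are in $W$ and one of the following holds: all leaves are idle; or, for some node $v$ of height $h$ and some $a\in\Sigma_h$, the leaves under $v$ carry $a$ and all others are idle.

Legal trees form a downward closed set. Illegality is witnessed by a pattern in the source or the target, or by two branches. Thus the legal trees are those that avoid all illegal trees with at most $\max(b,2d+1)$ nodes. By Lemma~\ref{lem:trees}, we can compute a finite set $\Gamma_d$ of schemes such that the legal trees are those that fit a member of $\Gamma_d$. Let $\Gamma_h$ be the set of their subschemes of height $h$.

Let $x$ be an $h$-tree over $Y$. A word $\gamma_1\cdots\gamma_\ell\in\Gamma_h^+$ \emph{carries} $x$ if one can write $\ell$ step labels at each leaf of $x$ so that
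\begin{itemize}
\item they form a path from the state of the leaf to a marked state, and
\item for every $i$, the tree of the $i$-th labels fits $\gamma_i$.
\end{itemize}
A word that carries $x$ also carries every $x'\preceq x$. The set $W$ is live if and only if each of its elements is carried by some word over $\Gamma_d$.

For a scheme $c$ over $Y$, let $C_N(c)$ be the set of words that carry $c[N]$. We construct, by induction on the height $h$ of $c$, an S-automaton whose sequence of languages is equivalent to $(C_N(c))_N$. For $h=0$, an automaton with state set $Y$ and no counters suffices.

Let $h>0$, and let $c$ have unstarred children $c_1,\dots,c_{m'}$ and starred children $c_{m'+1},\dots,c_m$. A \emph{thread} through $w\in\Gamma_h^+$ selects one child of each letter of $w$, and so spells a word over $\Gamma_{h-1}$. By the recursive description of fitting, $w$ carries $c[N]$ if and only if the children of $c[N]$ can be given threads that carry them, such that no two threads select the same unstarred child at the same position.

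Lift the automaton for $c_i$ to an automaton $\cA_i$ over $\Gamma_h$. On a letter $\gamma$, it selects a child of $\gamma$ and simulates a transition on that child. The transition is free if the child is starred. Otherwise it uses this occurrence of the child as a resource.

Given $N$, choose $M\ge N$ such that, for all $i$, every word of $C_M(c_i)$ has an $N$-accepting run of the automaton for $c_i$, and every word with an $M$-accepting run lies in $C_N(c_i)$. Then
\[
  C_M(c)\subseteq\Pack_N\quad\text{and}\quad\Pack_M\subseteq C_N(c)\,.
\]
Theorem~\ref{thm:packing} now gives the automaton for $c$.

Finally, describe $W$ by finitely many schemes, using Lemma~\ref{lem:trees}. It is live if and only if $C_N(c)\ne\emptyset$ for each of these schemes $c$ and all $N$. This property is invariant under equivalence, so Lemma~\ref{lem:unbounded} decides it.
\end{proof}

The patterns are computed by Procedure~\ref{proc}, which does not depend on the system to be controlled.

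\begin{algorithm}
\floatname{algorithm}{Procedure}
\caption{Forbidden patterns for given $d$ and $k$}\label{proc}
\begin{enumerate}
\item Set $b=1$.
\item Compute the set $B$ of all configurations with at most $b$ nodes that are not in $\Win$.
\item If $\Av(B)$ is closed and live, return $B$ and $b$.
\item Otherwise increase $b$ by one and go to step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Procedure~\ref{proc} terminates. For every $(d,k)$-system $G$, the language $\supCN(G)$ consists of the words $s\in L_m(G)$ such that $x(s')\in\Av(B)$ for all prefixes $s'$ of $s$. Moreover, there is a computable function $f$ such that, for every $(d,k)$-system $G$ with $n$ subsystems:
\begin{enumerate}
\item whether $\supCN(G)\ne\emptyset$ is decidable in time $f(d,k)\,n$;
\item if so, a supervisor achieving $\supCN(G)$ computes each control pattern from the local state estimates by one bottom-up and one top-down pass through the hierarchy. This takes time $f(d,k)\,n$ and messages of at most $f(d,k)$ bits.
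\end{enumerate}
\end{theorem}
\begin{proof}
Moves, forced moves, and jumps preserve the shape of a tree. So step 2 is a greatest fixpoint computation on a finite set. Step 3 is effective by Lemma~\ref{lem:decide}. Since $\Win$ is downward closed, we always have $\Win\subseteq\Av(B)$. The test therefore succeeds exactly when $\Av(B)=\Win$, which eventually happens by Lemma~\ref{lem:basis}. The description of $\supCN(G)$ follows from Lemma~\ref{lem:reduction}.

The language is nonempty if and only if $x(\eps)\in\Av(B)$. This depends only on the $b$-class of $x(\eps)$, which is computed from the leaves upward in a tree with at most $(d+1)n$ nodes.

For the supervisor, note that jumps are reversible. Hence membership in $\Win$ depends only on the estimates $E_i$, and each leaf may use an arbitrary representative $(q,E_i)$. Unobservable events do not change the estimates and are never disabled.

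In the bottom-up pass, each node reports the $b$-class of its subtree. For each of the at most $k(d+1)$ observable events placed at it or above it, it also reports the class after this event, or that the event is impossible.

In the top-down pass, each node receives the set of classes that, substituted for its own, would put the whole configuration in $\Av(B)$. This set is known at the root. A coordinator derives it for each child from its own set and the numbers of its children in each class. An observable controllable event placed at $v$ is enabled if and only if the class it produces at $v$ belongs to the set received by $v$. By Lemma~\ref{lem:reduction}, the closed loop generates $\overline{\supCN(G)}$.
\end{proof}

The same patterns settle the problem for all group sizes at once. Declare some non-root nodes of the hierarchy of $G$ replicable. Let $G[N]$ be obtained by replacing, from the bottom up, each replicable subtree by $N$ copies, with fresh copies of the events placed in it.

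\begin{corollary}\label{cor:cutoff}
Suppose that all $G[N]$ are $(d,k)$-systems, and let $b$ be returned by Procedure~\ref{proc}. Then $\supCN(G[N])\ne\emptyset$ for all $N\geq1$ if and only if $\supCN(G[b])\ne\emptyset$.
\end{corollary}
\begin{proof}
By (A3), a subsystem that refuses an uncontrollable event is never replicated without that event. So the names of events do not depend on $N$, and the initial configurations are the trees $c[N]$ of one scheme $c$. A pattern with at most $b$ nodes that occurs in some $c[N]$ also occurs in $c[b]$.
\end{proof}

\section{General Case: Arbitrary Architectures}\label{sec:general}

So far the hierarchy has been given. We now ask which interconnection structures allow efficient synthesis at all.

An \emph{architecture} is a finite bipartite graph of subsystems and channels. A system is \emph{$k$-bounded} on it if it satisfies (A2) and (A3), every subsystem has at most $k$ states and $k$ events, and the events can be assigned to channels as follows: each channel carries at most $k$ events, and the channel of an event is adjacent to all subsystems that have the event.

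\begin{theorem}\label{thm:dichotomy}
There is a constant $k_0$ such that the following holds for every class $\mathcal C$ of architectures closed under subgraphs and isomorphism.
\begin{enumerate}
\item If the lengths of paths in $\mathcal C$ are bounded, then for every $k$ there is $d$ such that every $k$-bounded system on $\mathcal C$ is a $(d,k)$-system for some hierarchy. For fixed $k$, finding this hierarchy and deciding $\supCN(G)\neq\emptyset$ take linear time.
\item Otherwise, for every $k\ge k_0$, deciding $\supCN(G)\ne\emptyset$ for $k$-bounded systems on $\mathcal C$ is EXPTIME-complete, even under full observation.
\end{enumerate}
\end{theorem}
\begin{proof}
1) We use the familiar connection between long paths and tree-depth~\cite{NO12}. Let paths in $\mathcal C$ have at most $p$ edges. Join two events if they lie in a common $A_i$, and consider a path of $\ell$ events in this event graph. For each consecutive pair, choose a subsystem that has both events, and join it to their channels. This gives a connected subgraph of the architecture with at least $\ell/k$ vertices and degrees at most $2k$. Its diameter is at most $p$, so $\ell\le k(2k)^{p+1}$.

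A depth-first search forest of the event graph therefore has bounded height. Each $A_i$ is a clique, so it lies on one branch. Add a common root, attach $G_i$ below its deepest event (below the root if it has none), and pad with event-free nodes. This is a hierarchy of height $d=k(2k)^{p+1}+1$ with at most one event per node. Theorem~\ref{thm:main} applies.

2) By (A2), the global state estimate is the product of the local ones. The usual fixpoint computation thus runs on exponentially many pairs of a state and an estimate, and the problem is in EXPTIME.

Hardness is a standard simulation. By~\cite{CKS81}, padding, and a step counter, there is a fixed alternating Turing machine with an EXPTIME-complete language that never leaves its input cells and halts on every computation path. We may assume that it moves its head in every step, and that exactly the non-halting states have applicable instructions.

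Use one subsystem per cell. It stores the tape symbol and, if the head is there, the control state. It is marked if it has no head or holds an accepting state. For every cell and instruction, an event shared by the cell and the relevant neighbor executes the instruction. The event is uncontrollable if and only if the instruction starts in a universal state.

This system is $k_0$-bounded on a path for a constant $k_0$, and $\mathcal C$ contains all paths. Its reachable part is the acyclic configuration graph of the machine. A nonempty controllable and nonblocking behavior keeps all successors of its universal configurations, keeps at least one successor of its existential ones, and ends only in accepting ones. It exists if and only if the input is accepted.
\end{proof}

Since $\mathrm P\ne\mathrm{EXPTIME}$, this dichotomy is unconditional. In the second case there is no polynomial algorithm. It remains to justify the two assumptions on events.

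\begin{theorem}\label{thm:necessary}
There is a constant $k$ such that deciding $\supCN(G)\ne\emptyset$ is EXPTIME-hard for systems with a hierarchy of height two that satisfy (A1) and (A2). The same holds for those that satisfy (A1) and (A3).
\end{theorem}
\begin{proof}
We simulate the same machine on $m$ cells, with head position $p$. Group $i$ consists of a \emph{cell} and $m$ \emph{agents}. The cell stores the $i$-th tape symbol and the sign of $i-p$. The agents rest in states $0$ and $1$, and exactly $|i-p|$ of them are in state $1$. One more group has a single subsystem, which stores the control state. Events are controllable and observable unless stated otherwise.

A step of the machine begins with a root event that announces the scanned symbol; the cell with sign zero permits only the correct one. The control subsystem then selects an instruction by a private event, which is uncontrollable in universal states. A second root event announces the instruction. The scanned cell rewrites its symbol, and each cell infers from its sign whether $|i-p|$ increases or decreases. It then updates its group and refuses root events until it has finished. The system is marked when the control state is accepting and all cells have finished.

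The update uses a \emph{test} for an agent state $q$. The test can be passed without risk of blocking if and only if some agent of the group is in $q$. Given such tests, the cell moves exactly one agent from state $\beta$ to state $1-\beta$ by the following group events.
\begin{enumerate}
\item An event makes all agents in state $\beta$ \emph{ready}. A ready agent may become \emph{chosen} by a private event. A second event returns the remaining ready agents to $\beta$.
\item The cell tests for the state chosen.
\item After a further event, every chosen agent goes to \emph{heads} or \emph{tails} by private uncontrollable events. The cell continues by one of two events. The first needs all chosen agents in heads, and the second needs them all in tails. Both move these agents to $1-\beta$.
\item The cell takes either an event \emph{zero}, which agents in state $1$ refuse, or an event \emph{nonzero}, followed by a test for state $1$. It updates its sign accordingly.
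\end{enumerate}
Step 3 is the isolation gadget of~\cite{CFO}: two chosen agents could uncontrollably split between heads and tails, and block the system. Together with step 2, it forces exactly one agent to be chosen. Step 4 forces the correct sign.

If (A3) may fail, the test is a state of the cell with two exits. A controllable event ends the test. An uncontrollable group event, which an agent refuses exactly in state $q$, sends the cell to an unmarked sink. All events are observable.

If (A2) may fail, the cell starts the test with one of two unobservable and uncontrollable group events $z_0,z_1$, and remembers the index. No agent refuses these events. An agent in $q$ records the index, reports it by a private observable and uncontrollable event, and returns to $q$. The test ends with one of two controllable group events $g_0,g_1$, which an agent refuses while its report is pending. The wrong index sends the cell to an unmarked sink.

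If some agent is in $q$, the supervisor learns the index and enables the right event. Otherwise, take a word that ends by completing the test, and exchange $z_0$ and $z_1$ in this test. The new word is in $L(G)$, has the same observation, and is blocking. By normality, the test can never be completed. In this version, each uncontrollable event is refused by only one subsystem.

In both versions, a controllable, normal, and nonblocking behavior performs only faithful updates. If it is nonempty, it yields an accepting computation tree, as before. Conversely, an accepting strategy of the machine with faithful updates gives a nonblocking supervisor that disables only observable events. The numbers of states per subsystem and of events per node do not depend on $m$.
\end{proof}

\section{Concluding remarks}

For $(d,k)$-systems, the monolithic optimum among nonblocking normal supervisors is obtained in time linear in the number of subsystems, without any condition on abstractions. Among subgraph-closed classes of architectures, with bounded subsystems and under (A2) and (A3), a bounded number of levels is also necessary for tractability. This supports the multilevel approach of~\cite{KMS15} in a precise sense.

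The main open problem is the growth of $f$. Procedure~\ref{proc} terminates by a well-quasi-order argument, and winning regions with doubly exponential thresholds occur already for a single coordinator~\cite{GMT}. We do not know whether $f(d,\cdot)$ can be elementary for each fixed $d$. The proofs apply unchanged when $Y$ contains only the subsystem models that are actually used. It would be useful to identify families of models whose patterns are small, and to determine when the run-time messages can be avoided.

\end{document}
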